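# Joint Empirical Coordination with a Strictly Causal Decoder: The Worst-Case Convergence Exponent for Full-Support Targets Is 2/5

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le Treust characterized the joint distributions of source, channel input, channel output and action that a non-causal encoder and a strictly causal decoder can approximate empirically. We study the best accuracy $\varepsilon_n$ at length $n$, for finite alphabets and a memoryless channel of positive capacity. Every achievable target with full support satisfies $\varepsilon_n=O((\ln n/n)^{2/5})$, and $\varepsilon_n=O(n^{-2/5})$ if the action and the channel output are dependent. Both orders are exact on a nonempty relatively open part of the boundary of the achievable set, whenever the channel matrix is positive with linearly independent rows and the action alphabet is nontrivial and no larger than the source alphabet. Without a support assumption, the worst-case exponent is $1/3$. As an application, consider a biased binary source whose entropy exceeds the capacity of a noisy binary symmetric channel. With a strictly causal decoder, the optimal Hamming distortion exceeds Shannon's limit by $\Theta((\ln n/n)^{2/5})$.

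## I. Introduction

An informed device that knows a source sequence in advance can use its channel inputs for two purposes. They are actions, to be coordinated with the source, and they are signals, which tell a second device how to act later. Le Treust [1, Theorem III.1] determined which joint empirical distributions can be approached in this way, when the second device only observes the past outputs of a noisy channel. The result is asymptotic and gives no speed of convergence. The speed matters most on the boundary of the achievable set, where a common utility is maximized.

We address this question in two steps. First, we construct codes whose error is of order $n^{-2/5}$, up to a logarithmic factor, for every achievable target with full support. Second, we prove a matching converse, logarithm included, on an open part of the boundary, under explicit assumptions on the channel and the target.

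The coordination problem with a perfect channel was solved by Gossner, Hernández and Neyman [2] and by Cuff and Zhao [3]. The noisy case was also treated by Larrousse, Lasaulce and Bloch [4], for averaged distributions. Massicot, Cervia and Le Treust [5] recently obtained the second-order rate of empirical coordination over a noiseless link, with a decoder that acts after receiving the whole message. Their second-order term is of order $n^{-1/2}$, as in joint source-channel coding under an excess-distortion criterion [6]. For expected distortion with a non-causal decoder, Pilc [7] achieved a gap $O(\sqrt{\ln n/n})$. Kochman, Ordentlich and Polyanskiy [8] proved a lower bound of order $n^{-1/2}$ for a binary problem with bandwidth expansion. Speeds of convergence have also been studied for games with bounded entropy [9], and decoding deadlines for streaming [10]. We know of no published speed of convergence for the noisy model of [1].

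Our converse shows that the square-root scale of [5]–[8] is in general out of reach in this model. The heuristic reason is a competition between two costs. A decoder that acts on-line needs a reserve of information about the future. Building and then spending a reserve of $L$ symbols moves the operating point by $\pm L/n$, which costs $(L/n)^2$ where the boundary is curved. The reserve limits the coding delay to about $L$, so channel noise costs $L^{-1/2}$. The two costs balance at $L=n^{4/5}$.

Several of our tools are borrowed. The code combines the block-Markov structure of [1], Gel'fand–Pinsker binning [11], sliding-window decoding [12], and a threshold stopping rule as in [13]. The converse compares two nearby channels, as in [8], and uses the change-of-measure method of [14], [15] with the auxiliary variable of [1]. That a good channel code has no extrinsic information on a slightly worse channel is due to Peleg, Sanderovich and Shamai [16]. We prove a local version of this fact.

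Sec. II presents the model. Sec. III states the main results, and Sec. IV applies them to source distortion. Sec. V concludes. The main proofs are in App. A–F.

## II. System model

The alphabets $\mathcal U,\mathcal X,\mathcal Y,\mathcal V$ are finite, logarithms are natural, and $\|\cdot\|$ is the total variation norm. We write $U_{>i}=(U_{i+1},\dots,U_n)$ and $Y_J=(Y_i)_{i\in J}$. The symbols $O_P$ and $o_P$ denote orders in probability. The positive constants $c,C$ may change from line to line and never depend on $n$ or on the code.

The source is i.i.d. with distribution $P$, and $P(u)>0$ for all $u$. The memoryless channel $T$ has rows $T_x=T(\cdot|x)$ and capacity $\mathrm{Cap}>0$. A *target* is a distribution
$$Q(u,x,y,v)=P(u)\,Q(x,v|u)\,T(y|x).$$
It has *full support* if $Q(u,x,v)>0$ for all $(u,x,v)$. It is a *product target* if $X$ is independent of $(U,V)$.

**Definition II.1.** A code of length $n$ consists of maps $X^n=f(U^n)$ and $V_i=g_i(Y^{i-1})$, $1\le i\le n$. Let $Q^n$ be the empirical distribution of $(U^n,X^n,Y^n,V^n)$. The *accuracy* $\varepsilon_n(Q)$ is the infimum of all $\varepsilon$ for which some code of length $n$ satisfies
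$$\mathbb P\big(\|Q^n-Q\|>\varepsilon\big)\le\varepsilon .$$

A target is achievable in the sense of [1] exactly when $\varepsilon_n(Q)\to0$. Define
$$\Delta(Q)=\max_{Q(w|u,x,v)}\big[I(W;Y|V)-I(U;V,W)\big],\tag{1}$$
where $|\mathcal W|\le|\mathcal U\times\mathcal X\times\mathcal V|+1$ and $Y$ depends on the other variables only through $X$.

**Theorem II.2 ([1, Theorems III.1 and IV.4]).** A target $Q$ is achievable if and only if $\Delta(Q)\ge0$. The function $\Delta$ is concave.

We call $Q$ a *boundary target* if $\Delta(Q)=0$. If $U-V-X$ is a Markov chain, then $W=X$ optimizes both terms in (1), so
$$\Delta(Q)=I(X;Y|V)-I(U;V).\tag{2}$$
In particular, there is a target $Q^\star$ with $\Delta(Q^\star)=\mathrm{Cap}$.

## III. Main results

For a target $Q$, set
$$\theta_n(Q)=\begin{cases}n^{-2/5}&\text{if } I_Q(Y;V)>0,\\ (\ln n/n)^{2/5}&\text{if } I_Q(Y;V)=0.\end{cases}$$

### A. Achievable accuracy

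A target $Q$ is *regular* if some target $Q'$ satisfies $\Delta(Q')>0$ and $\operatorname{supp}Q'\subseteq\operatorname{supp}Q$. Every target with full support is regular, as $Q'=Q^\star$ shows.

**Theorem III.1 (Achievability).** Let $\Delta(Q)\ge0$.

1. If $\Delta(Q)>0$, then $\varepsilon_n(Q)=O(\sqrt{\ln n/n})$.
2. If $Q$ is regular, then $\varepsilon_n(Q)=O(\theta_n(Q))$.
3. In all cases, $\varepsilon_n(Q)=O((\ln n/n)^{1/3})$.

The proof is in App. A and B.

*Proof ideas:*

- The code works slightly inside the achievable set during the first half of the horizon, and slightly outside during the second half. The block lengths grow and shrink with the decoder's reserve.
- The action codebook of each block depends on the message of the previous block. When $I(Y;V)>0$, the first outputs of a block therefore help to finish decoding that message. A decoding failure becomes a short delay, which removes the logarithm.

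### B. Matching converse

We use the following assumption on the channel.

**(T)** All entries $T(y|x)$ are positive and the rows $T_x$ are linearly independent.

Let $\bar Y$ be the output obtained by merging symbols whose columns $T(y|\cdot)$ are proportional. We consider targets $Q_0$ with three properties.

**(Q1)** $Q_0$ is a product target with full support and $I(U;V)=I(X;Y)$.

**(Q2)** The distributions of $U$ given $V=v$, for $v\in\mathcal V$, are linearly independent.

**(Q3)** $H(V)<H(\bar Y)$.

For a target $Q$ with full support and a code of length $n$, define
$$\psi(u,x,v)=D(T_x\|Q_{Y|v})-\ln Q(u|x,v),\qquad \rho=\frac1n\sum_{i=1}^n\mathbb E\,\psi(U_i,X_i,V_i)-H(U).\tag{3}$$

**Theorem III.2 (Converse).** Assume (T), and let $Q_0$ satisfy (Q1)–(Q3). There are a neighborhood $\mathcal N$ of $Q_0$ in the set of all targets, a constant $c>0$ and an integer $n_1$ with the following property. For every boundary target $Q\in\mathcal N$, every code of length $n\ge n_1$ satisfies
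$$\rho\ge c\,\theta_n(Q).\tag{4}$$
Consequently, every boundary target in $\mathcal N$ satisfies
$$\varepsilon_n(Q)=\Theta(\theta_n(Q)).$$

The targets in $\mathcal N$ need not be product targets. Since $\rho$ is an expectation, (4) also holds for codes with common randomness. The proof is in App. C–E.

*Proof ideas:*

- If $\rho$ is small, the decoder never holds more than $O(n\sqrt\rho)$ nats about the future source.
- We take a window much longer than this reserve and corrupt a small fraction of its outputs. This is hard to distinguish from ordinary channel noise, so few actions change.
- A nearly optimal decoder with this stability must retain essentially all the entropy of $\bar Y$ in its actions. This contradicts (Q3).

### C. Particular cases

**Corollary III.3.** Assume (T) and $2\le|\mathcal V|\le|\mathcal U|$. For every source $P$, there is a nonempty relatively open set of full-support boundary targets on which $\varepsilon_n(Q)=\Theta(\theta_n(Q))$. This set contains targets with $I(Y;V)=0$ and targets with $I(Y;V)>0$.

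*Proof.* Fix $v_0\in\mathcal V$. Choose positive functions $h_v$ on $\mathcal U$, for $v\neq v_0$, which together with the constant function are linearly independent. For small $\delta>0$, put $Q_0(v|u)=\delta h_v(u)$ for $v\ne v_0$, and give the remaining mass to $v_0$. Then (Q2) holds, and $0<I(U;V)\le H(V)\to0$ as $\delta\to0$. By (T), $H(\bar Y)\ge\min_xH(\bar Y|X=x)>0$ for every input distribution. Hence (Q3) holds for small $\delta$.

Let $p_\alpha$ be the mixture of a fixed point mass on $\mathcal X$, with weight $1-\alpha$, and the uniform distribution. The mutual information $\varphi(\alpha)$ of the input $p_\alpha$ is continuous and concave, vanishes at $0$, and is positive elsewhere. It is therefore strictly increasing on some interval $[0,\alpha_0]$. For small $\delta$, choose $\alpha\in(0,\alpha_0)$ with $\varphi(\alpha)=I(U;V)$. The input $p_\alpha$ gives (Q1), so Theorem III.2 applies, and $I_{Q_0}(Y;V)=0$.

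Finally, let $X\sim p_{\alpha_v}$ given $(U,V)=(u,v)$. Choose the $\alpha_v$ close to $\alpha$, not all equal, with $\sum_vQ_0(v)\varphi(\alpha_v)=\varphi(\alpha)$. By (2), this is a boundary target in $\mathcal N$. By (T), it has $I(Y;V)>0$. ∎

**Remark III.4 (Role of (Q3)).** The inequality in (Q3) cannot be made weak. For a uniform binary source and a binary symmetric channel, take $X_i=U_{i+1}$ and $V_{i+1}=Y_i$. This code approaches a target satisfying (Q1), (Q2) and $H(V)=H(\bar Y)$. By McDiarmid's inequality, its accuracy is $O(\sqrt{\ln n/n})$.

The other two exponents in Theorem III.1 are also optimal.

**Proposition III.5.**

1. If $|\mathcal U|\ge2$, every target satisfies $\varepsilon_n(Q)=\Omega(\sqrt{\ln n/n})$.
2. Assume (T), $H(U)=\mathrm{Cap}$, and that a capacity-achieving input $P^\star$ has full support. The achievable product target with $V=U$ and $X\sim P^\star$ satisfies $\varepsilon_n(Q)=\Omega\big(n^{-1/3}(\ln n)^{-2/3}\big)$.

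The proof is in App. F.

## IV. Source distortion

Strict causality does not change Shannon's limit for lossy transmission [1, Corollary III.6]. It can change the exponent at which this limit is approached.

Consider a Bernoulli($p$) source and a binary symmetric channel with crossover probability $\delta\in(0,\frac12)$. Let $h_{\rm b}$ be the binary entropy. Let $D_n$ be the least value of $\frac1n\sum_i\mathbb P(U_i\ne V_i)$ over codes with a strictly causal decoder.

**Corollary IV.1.** Suppose $0<p<\frac12$ and $\mathrm{Cap}<h_{\rm b}(p)$. Let $D\in(0,p)$ solve $h_{\rm b}(p)-h_{\rm b}(D)=\mathrm{Cap}$. Then
$$D_n-D=\Theta\big((\ln n/n)^{2/5}\big).$$

*Proof.* Let $V$ be Bernoulli with parameter $(p-D)/(1-2D)\in(0,\frac12)$. Obtain $U$ by flipping $V$ with probability $D$, and let $X$ be uniform and independent of both. This target $Q_0$ satisfies (Q1) and (Q2), and $H(V)<\ln2=H(\bar Y)$. Here $\psi=\mathrm{Cap}-\ln Q_0(u|v)$, so an optimal code has
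$$\rho=(D_n-D)\ln\frac{1-D}{D}.$$
The lower bound follows from (4). The upper bound follows from $D_n-D\le2\varepsilon_n(Q_0)$ and Theorem III.1. ∎

With a non-causal decoder, the gap is $O(\sqrt{\ln n/n})$ [7]. For $p=\frac12$, the code of Remark III.4 has gap $O(1/n)$. Thus an arbitrarily small fixed bias of the source changes the exponent.

## V. Conclusion

We have made the coordination theorem of [1] quantitative. For channels of positive capacity, the worst-case convergence exponent is $1/2$ when the information constraint is strict, $2/5$ over regular achievable targets, and $1/3$ over all achievable targets. Under (T), and near the product targets that satisfy (Q1)–(Q3), we have determined the exact order at every boundary target.

The converse is local. We have not classified all boundary targets, we have not determined leading constants, and a logarithmic gap remains in the case of exponent $1/3$.

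## Appendix A. Proof of Theorem III.1

**Proposition A.1.** Let $Q^+,Q^-$ be targets, and let $s>0$ and $\omega\ge0$ satisfy $\Delta(Q^+)\ge s$ and $\Delta(Q^-)\ge-s-\omega$. For $n\ge2$,
$$\varepsilon_n\Big(\frac{Q^++Q^-}2\Big)\le C(\omega+\eta),\qquad\eta=\sqrt{\frac{\lambda}{ns}},$$
in each of the following two modes.

- *Mode 1:* $\lambda=\ln n$.
- *Mode 2:* $\lambda=1$, provided $s\le(\ln n)^{-3}$ and $I_{Q^\pm}(Y;V)\ge\iota>0$.

The constant $C$ depends only on the alphabets, on $T$, and in Mode 2 on $\iota$.

We prove this in App. B, and first deduce the theorem.

For part 1, take $Q^\pm=Q$, $s=\Delta(Q)$ and $\omega=0$.

For part 3, take $Q^-=Q$ and $Q^+=(1-t)Q+tQ^\star$. Concavity allows $s=t\,\mathrm{Cap}$ and $\omega=0$. The average of $Q^\pm$ is within $t$ of $Q$, so $\varepsilon_n(Q)\le t+C\sqrt{\ln n/(nt)}$. Choose $t=(\ln n/n)^{1/3}$.

For part 2, we may assume $\Delta(Q)=0$. Let $Q'$ be as in the definition of regularity, and put $Q_t=Q+t(Q'-Q)$. For small $|t|$, this is a target with the same support as $Q$. Fix a kernel $Q(w|u,x,v)$ that is optimal for $Q$, and let $F(t)$ be the expression in (1) evaluated at $Q_t$ with this kernel. The joint support does not depend on $t$, so $F$ is smooth near $0$. Also $F(0)=0$ and $\Delta(Q_t)\ge F(t)$.

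For small $t>0$, take $Q^\pm=Q_{\pm t}$ and $s=\Delta(Q_t)$. Concavity gives
$$t\,\Delta(Q')\le s\le-\Delta(Q_{-t})\le-F(-t)\le Ct.$$
Moreover, $s+\Delta(Q_{-t})\ge F(t)+F(-t)\ge-Ct^2$, so we may take $\omega=Ct^2$. Hence
$$\varepsilon_n(Q)\le C\big(t^2+\sqrt{\lambda/(nt)}\big).$$
Choose $t=(\lambda/n)^{1/5}$, using Mode 2 if $I_Q(Y;V)>0$ and Mode 1 otherwise. ∎

## Appendix B. Proof of Proposition A.1

Since $s\le\ln|\mathcal Y|$, we have $n\eta\ge c\sqrt{n\ln n}$ in Mode 1. In Mode 2 we have $n\eta\ge\sqrt n(\ln n)^{3/2}$. Since $\varepsilon_n\le1$, we may assume that $n$ is large and that $\eta+\omega$ is below a small constant.

### Blocks

A preamble carries $k_0=\lceil C_2n(\eta+\omega)\rceil$ bits with an ordinary channel code, where $C_2$ is chosen below. It needs $n_0\le Ck_0$ channel uses for an error probability at most $1/n$. We arrange that $n-n_0=2N$ is even.

Put
$$\varsigma=\frac{s}{80\ln(|\mathcal V||\mathcal Y|)}\le1,\qquad h(t)=\varsigma t+n\eta.$$
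Cut the first $N$ positions after the preamble at $t_0=0$, $t_{j+1}=t_j+\lceil h(t_j)\rceil$, and merge a final incomplete piece with its predecessor. A block starting at $t$ then has length between $h(t)$ and $8h(t)$. Use the mirror image of this partition for the last $N$ positions. Let $\ell_1,\dots,\ell_K$ be the block lengths.

Since $h(t_{j+1})\ge(1+\varsigma)h(t_j)$, we have
$$\sqrt{h(t_j)}\le\frac3\varsigma\Big(\sqrt{h(t_{j+1})}-\sqrt{h(t_j)}\Big).$$
The sum of the right sides is at most $3\sqrt{N/\varsigma}$. Therefore
$$\sum_b\sqrt{\lambda\ell_b}\le Cn\eta,\qquad\text{and also}\quad\ln n\le\sqrt{\ell_b}\ \text{ for all } b.\tag{5}$$

### Rates

Extend $Q^\pm$ by an optimal $W$. Let $\pi_b$ be a joint type of $(U,X,V,W)$ with denominator $\ell_b$. We take it within $C/\ell_b$ of $Q^+$ in the first half, and of $Q^-$ in the second half. Extend it by $T$, and write $I_b$ for its mutual informations. The rounding changes each $\ell_bI_b$ by $O(\ln n)$.

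Choose integers $m_b$ and $M_b$ with
$$m_b\ln2=\ell_bI_b(U;V)+O(\ln n),\qquad\ln M_b=\ell_bI_b(U;W|V)+O(\ln n),$$
where the logarithmic terms are large enough for the covering steps below. Let $k_b$ be the largest nonnegative integer such that
$$\gamma_b:=\ln(n^32^{k_b}M_b)\le\ell_bI_b(W;Y|V)-C_1\sqrt{\lambda\ell_b},\tag{6}$$
where $C_1$ is the constant in (9). If there is none, put $k_b=0$. In either case,
$$(k_b-m_b)\ln2\ge\ell_b\Delta(Q^\pm)-C\sqrt{\lambda\ell_b}.\tag{7}$$

Block $b$ will carry $k_b$ bits, and its actions will be described by $m_b$ bits. We claim that
$$k_0+\sum_{i=1}^{b-1}k_i\ \ge\ \sum_{i=1}^{b+1}m_i\qquad(1\le b<K).\tag{8}$$
Let $t=\sum_{i<b}\ell_i$ and $\bar t=\min(t,2N-t)$. By (5) and (7),
$$\sum_{i=1}^{b-1}(k_i-m_i)\ln2\ge s\bar t-n\omega-Cn\eta.$$
Also $\ell_b\le8h(\bar t)$ and $\ell_{b+1}\le8h(\bar t+\ell_b)\le72h(\bar t)$. Hence
$$(m_b+m_{b+1})\ln2\le80h(\bar t)\ln|\mathcal V|+C\ln n\le s\bar t+Cn\eta.$$
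These constants do not depend on $C_2$, so (8) holds for large $C_2$.

### Coding scheme

*Bit stream.* The action indices $a_b\in\{0,1\}^{m_b}$ are concatenated and padded with zeros. The result is cut into messages $j_0,\dots,j_K$ of lengths $k_0,\dots,k_K$. By (8), for $1\le b<K$, the messages $j_0,\dots,j_{b-1}$ contain $a_1,\dots,a_{b+1}$. Thus, for $b\ge1$, the message $j_b$ depends only on $a_{b+2},\dots,a_K$.

*Random codebook.* For each block $b$, draw independent words $V_b(j,a)$, i.i.d. according to $\pi_b(v)$, where $j\in\{0,1\}^{k_{b-1}}$ and $a\in\{0,1\}^{m_b}$. For $b=1$, omit the argument $j$. For each sequence $\mathbf v$ of type $\pi_b(v)$, draw independent words $W_b(\mathbf v,j,l)$ according to $\prod_i\pi_b(w_i|v_i)$, where $j\in\{0,1\}^{k_b}$ and $1\le l\le M_b$.

*Encoding function.* The encoder sends $j_0$ in the preamble, after performing the following steps.

1. It replaces each source block by a sequence $U'_b$ of type $\pi_b(u)$, drawn uniformly among the closest ones in Hamming distance.
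2. For $b=K,K-1,\dots,1$, it selects the first $a_b$ such that $U'_b$ and $V_b^*=V_b(j_{b-1},a_b)$ have joint type $\pi_b(u,v)$. For $b\ge2$, the message $j_{b-1}$ is already determined at this point.
3. It selects the first $l_b$ such that $(U'_b,V_b^*,W_b(V_b^*,j_b,l_b))$ has type $\pi_b(u,v,w)$.
4. It draws the input block uniformly among those that complete the joint type $\pi_b$.

By the standard type estimate [17, Lemma 2.6], a trial in step 2 succeeds with probability at least $n^{-C}e^{-\ell_bI_b(U;V)}$. A trial in step 3 succeeds with probability at least $n^{-C}e^{-\ell_bI_b(U;W|V)}$. Hence all selections succeed with probability $1-O(1/n)$. After a failure, the encoder acts arbitrarily.

*Decoding function.* The decoder obtains $V_1^*$ from the preamble and plays it. At the start of block $b+1$, it knows $j_0,\dots,j_{b-1}$, and hence $V_b^*$ and $a_{b+1}$. After $t\ge0$ outputs of block $b+1$, it computes, for every pair $(j,l)$,
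$$\Lambda_t(j,l)=\sum_{i=1}^{\ell_b}\ln\frac{\pi_b\big(Y_{b,i}\,|\,W_{b,i}(V_b^*,j,l),V^*_{b,i}\big)}{\pi_b(Y_{b,i}|V^*_{b,i})}+\sum_{i=1}^t\ln\frac{\pi_{b+1}\big(Y_{b+1,i}\,|\,V_{b+1,i}(j,a_{b+1})\big)}{\pi_{b+1}(Y_{b+1,i})}.$$
Let $\tau_b$ be the first $t$ at which some pair has $\Lambda_t(j,l)\ge\gamma_b$. The decoder declares $j_b=j$ and plays $V_{b+1}(j,a_{b+1})$ from position $\tau_b+1$ onward. Until then, it plays a fixed symbol. If $k_b=0$, there is nothing to decode and $\tau_b=0$. This decoder is strictly causal.

### Error analysis

The channel outputs do not depend on the actions. We may therefore analyze each decoding step assuming that the earlier ones were correct.

*Wrong messages.* The encoder never inspects the words $W_b(\cdot,j,\cdot)$ or $V_{b+1}(j,\cdot)$ with $j\ne j_b$. Given its selections and $Y^n$, these words keep their original law. Thus $\mathbb E\,e^{\Lambda_t(j,l)}\le1$ for $j\neq j_b$. By Markov's inequality and a union bound, some wrong message reaches a threshold with probability $O(1/n)$.

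*The correct message.* Every distribution $p$ on a finite set $\mathcal Z$ satisfies $\mathbb E\,p(Z)^{-1/2}\le|\mathcal Z|^{1/2}$. By Hölder's inequality, each information density $\imath$ in $\Lambda_t$ therefore satisfies $\mathbb E\,e^{|\imath|/8}\le C$ under the corresponding $\pi_b$. Bernstein's inequality shows that a sum of $t$ i.i.d. copies falls below its mean by $z$ with probability at most $\exp(-c\min(z^2/t,z))$.

By permutation invariance, a successfully encoded block is uniform on its type class. Its law, outputs included, has density at most $n^C$ with respect to the i.i.d. law. Put
$$\xi_b=\big(\ell_bI_b(W;Y|V)-\Lambda_0(j_b,l_b)\big)^+.$$
For a large constant $C_1$, with probability $1-O(1/n)$,
$$\xi_b\le C_1\sqrt{\ell_b\ln n}\qquad\text{for all } b.\tag{9}$$
In Mode 1, (6) then gives $\tau_b=0$ for all $b$.

In Mode 2 we have $I_{b+1}(Y;V)\ge3\iota/4$. The same estimate shows that, with probability $1-O(1/n)$, the second sum in $\Lambda_t(j_b,l_b)$ is at least $t\iota/2-C\ln n$ for all $b$ and $t$. Hence
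$$\tau_b\le C(\xi_b+\ln n)\le C\sqrt{n\ln n}<\ell_{b+1}.$$
Condition on the encoder's sequences. Then $\Lambda_0(j_b,l_b)$ is a sum of independent terms, with mean $\ell_bI_b(W;Y|V)$ and variance at most $C\ell_b$. Thus $\mathbb E\xi_b\le C\sqrt{\ell_b}$. Each term is bounded by $C\ln n$, because the positive masses of a type are at least $1/n$. McDiarmid's inequality and (5) give, with probability $1-O(1/n)$,
$$\sum_b\tau_b\le C\sum_b\sqrt{\ell_b}+C\sqrt n(\ln n)^{3/2}\le Cn\eta.$$

*Empirical distribution.* The expected number of modified source symbols is at most $C\sum_b\sqrt{\ell_b}$. By McDiarmid's inequality, their number is at most $Cn\eta$ with probability $1-O(1/n)$. By Hoeffding's inequality, with the same probability, the symbol counts of $(U',X,Y,V^*)$ are within $C(K+\sqrt{n\ln n})\le Cn\eta$ of $N(Q^++Q^-)$.

Adding the preamble and the delays $\tau_b$, we obtain
$$\Big\|Q^n-\frac{Q^++Q^-}2\Big\|\le C(\eta+\omega)$$
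with probability $1-O(1/n)$. The randomness of the construction is independent of the source and of the channel noise. Some realization of it is therefore a deterministic code with this property. ∎

## Appendix C. A single-letter inequality

Write $S=(U,X)$. For a law $r$ of $S$, let $rT$ be the induced output law.

**Lemma 1.** Assume (T) and (Q1), and let $Q$ be a target close enough to $Q_0$. Let $(S,W)$ be any finite random variables with $S\sim r$, and let $Y$ be drawn from $T_X$. For every $v$, the quantity
$$\sigma=\mathbb E\,\psi(S,v)-I(W;Y)-H(U|W)$$
satisfies
$$\sigma\ge D(rT\|Q_{Y|v})\qquad\text{and}\qquad\sigma\ge c\,\|r-Q_{S|v}\|^2,$$
where $c$ depends only on $Q_0$.

*Proof.* Let $p$ be the conditional law of $S$ given $W$. Since $I(X;Y)-I(W;Y)=I(X;Y|W)$, we have $\sigma=D(rT\|Q_{Y|v})+\mathbb E\,e(p)$, where
$$e(p)=I_p(X;Y)-H(p_U)-\sum_{u,x}p(u,x)\ln Q(u|x,v).$$
Let $x^*$ maximize $p_X$, and put $\kappa=1-p_X(x^*)$. The rows of $T$ are distinct, so Pinsker's inequality gives
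$$I_p(X;Y)\ge c\sum_{x,x'}p(x)p(x')\|T_x-T_{x'}\|^2\ge c_0\kappa.$$
Since $Q_0$ is a product target with full support, every $Q$ near $Q_0$ satisfies $|\ln Q(u|x,v)-\ln Q(u|x^*,v)|\le c_0/2$. Therefore
$$e(p)\ge\frac{c_0\kappa}2+D(p_U\|Q_{U|x^*,v})\ge c\,\|p-p_XQ_{U|X,v}\|^2.$$
The last step uses $\|p-p_XQ_{U|X,v}\|\le2\kappa+\|p_U-Q_{U|x^*,v}\|$. This proves the first claim.

The vector $p-p_XQ_{U|X,v}$ is linear in $p$, so Jensen's inequality gives $\|r-r_XQ_{U|X,v}\|^2\le C\sigma$. The rows of $T$ are linearly independent, so $\|r_X-Q_{X|v}\|^2\le CD(rT\|Q_{Y|v})\le C\sigma$. The second claim follows from the triangle inequality. ∎

## Appendix D. Corrupting a window of outputs

Assume (T). Fix a code, a window $J=\{k+1,\dots,k+L\}$ and a number $\theta\in(0,1)$. Let $E\subseteq J$ contain each position independently with probability $\theta$, and let $Z_J$ be i.i.d. uniform on $\mathcal Y$. The variables $E$, $Z_J$ and $(U^n,Y^n)$ are independent. Write $\Xi=(E,Z_J)$.

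For $i\in E$, put $\tilde Y_i=Z_i$ and let $O_i$ be an erasure symbol. For $i\notin E$, put $\tilde Y_i=O_i=Y_i$. Run the same decoder on the corrupted outputs, and count the changed actions:
$$\tilde V_i=g_i(\tilde Y^{i-1}),\qquad N_{\ne}=\#\{i\in J:\tilde V_i\ne V_i\}.$$

The law of $(U^n,\tilde Y^n)$ has density
$$\prod_{i\in J}\Big(1+\theta\Big[\frac1{|\mathcal Y|\,T(Y_i|X_i)}-1\Big]\Big)$$
with respect to the law of $(U^n,Y^n)$. Given $U^n$, the brackets are independent, bounded and centered. By the Cauchy–Schwarz inequality, every set $\mathcal A$ satisfies
$$\mathbb P\big((U^n,\tilde Y^n)\in\mathcal A\big)^2\le e^{C_T\theta^2L}\;\mathbb P\big((U^n,Y^n)\in\mathcal A\big),\tag{10}$$
where $C_T>0$ depends only on $T$.

**Lemma 2.** Assume (T). Let $Q_0$ be a product target with $I(U;V)=I(X;Y)$ whose input marginal has full support. Write $H_0,I_0$ for its information measures. Consider a sequence of codes, windows, numbers $\theta\to0$ with $\theta L\to\infty$, and kernels $q(y|v)\to Q_0(y)$. Put $\zeta=\max_{y,v,v'}|\ln q(y|v)-\ln q(y|v')|$. Suppose that:

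- **(C1)** $\sum_{i\in J}\big(\|\mathbb P_{U_iV_i}-Q_{0,UV}\|+\|\mathbb P_{X_i}-Q_{0,X}\|\big)=o(L)$ and $I(U_J;Y^k)=o(L)$;
- **(C2)** $\sum_{i\in J}\mathbb E\,D\big(\mathbb P_{Y_i|Y^{i-1}}\,\|\,q(\cdot|V_i)\big)=o(\theta L)$;
- **(C3)** $N_{\ne}=o_P(L)$ and $\zeta N_{\ne}=o_P(\theta L)$.

Then $H_0(\bar Y)\le H_0(V)$.

*Proof.* **Step 1: the erased outputs have full entropy.** Define
$$A_1=\ln\frac{\mathbb P(Y_J|Y^k)}{\prod_{i\in J}q(Y_i|V_i)},\qquad A_2=\ln\frac{\mathbb P(Y_{J\setminus E}|Y^k,E)}{\prod_{i\in J\setminus E}q(Y_i|\tilde V_i)}.$$
By strict causality, each denominator is a probability mass function of the outputs concerned, given $(Y^k,\Xi)$. Hence $\mathbb Ee^{-A_1}\le1$ and $\mathbb Ee^{-A_2}\le1$, so both negative parts have mean at most $1$. By (C2), $\mathbb EA_1=o(\theta L)$, and thus $\mathbb E|A_1|=o(\theta L)$.

Put $B=-\sum_{i\in E}\ln q(Y_i|V_i)$. Using (C3),
$$-\ln\mathbb P(Y_J|Y^k,O_J)\ge B-A_1+A_2-\zeta N_{\ne}\ge B-o_P(\theta L).$$
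The left side is nonnegative. The variable $B/(\theta L)$ is bounded in $L^2$, since $0\le B\le C|E|$. By (C1), its mean tends to $H_0(Y)$. Taking expectations and using uniform integrability, we get
$$H(Y_J|Y^k,O_J)\ge\theta L\,\big(H_0(Y)-o(1)\big).\tag{11}$$

For a fixed set $E$, we have $H(Y_E|Y^k,Y_{J\setminus E})\le\sum_{i\in E}H(Y_i|Y^{i-1})$. So the left side of (11) is at most $\theta H(Y_J|Y^k)$. By subadditivity, it is also at most $\theta\sum_{i\in J}H(Y_i|Y^k,O_{J\setminus\{i\}})$. Therefore
$$H(Y_J|Y^k)\ge LH_0(Y)-o(L),\qquad\sum_{i\in J}H(Y_i|Y^k,O_{J\setminus\{i\}})\ge LH_0(Y)-o(L).\tag{12}$$

**Step 2: the posterior law of one input.** Let $\mu_i$ be the conditional law of $X_i$ given $(Y^k,O_{J\setminus\{i\}})$. The encoder has no feedback, so the corresponding conditional law of $Y_i$ is $\mu_iT$. By (12) and (C1),
$$\sum_{i\in J}\mathbb E\,D(\mu_iT\|Q_{0,Y})=o(L).$$
By Pinsker's inequality and (T), $\sum_{i\in J}\mathbb E\|\mu_i-Q_{0,X}\|=o(L)$.

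Put $G=(Y^k,Z_J)$. If $i\notin E$, the law of $X_i$ given $(G,O_J)$ is proportional to $\mu_i(x)T(Y_i|x)$. Since $\theta\to0$,
$$\sum_{i\in J}\mathbb E\,\big\|\mathbb P_{X_i|G,O_J}-Q_{0,X|Y=Y_i}\big\|=o(L).\tag{13}$$

**Step 3: the actions are almost a sufficient statistic.** The vector $\tilde V_J$ is a function of $(G,O_J)$. By (C3), condition (C1) also holds with $\tilde V_i$ in place of $V_i$. We have
$$I(X_J;O_J|G)\le\sum_{i\in J}I(X_i;Y_i)=LI_0(X;Y)+o(L),\tag{14}$$
$$I(X_J;\tilde V_J|G)\ge I(U_J;\tilde V_J|G)\ge\sum_{i\in J}I(U_i;\tilde V_i)-I(U_J;Y^k)=LI_0(U;V)-o(L).\tag{15}$$
Inequality (14) holds because the channel is memoryless. In (15), we used the Markov chain $U_J-(X_J,G)-\tilde V_J$ and then the independence of the source symbols. Subtracting (15) from (14) gives
$$I(X_J;O_J|G,\tilde V_J)=o(L).\tag{16}$$

**Step 4: posterior samples.** Fix an integer $R$. Given $(G,O_J)$, draw $R$ independent samples from the conditional law of $X_J$, using fresh randomness. Call them $\mathbf X$, and let $\mathbf X_i$ collect their $i$-th coordinates. Data processing, conditional independence of the samples, and (16) give
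$$I(\mathbf X;Y_J|G)\le I(\mathbf X;O_J|G)\le H(\tilde V_J)+R\,I(X_J;O_J|G,\tilde V_J)\le LH_0(V)+o(L).$$
By (13) and (C1), the law of $(Y_i,\mathbf X_i)$ tends to $Q_0(y)\prod_{r=1}^RQ_0(x^{(r)}|y)$, in total variation averaged over $i\in J$. With (12), this gives
$$I(\mathbf X;Y_J|G)\ge H(Y_J|Y^k)-\sum_{i\in J}H(Y_i|\mathbf X_i)\ge L\,I_0(Y;X^{(1)},\dots,X^{(R)})-o(L).$$
Hence $I_0(Y;X^{(1)},\dots,X^{(R)})\le H_0(V)$ for every $R$. The law $Q_{0,X|Y=y}$ determines the value of $\bar Y$. By the law of large numbers and Fano's inequality, $H_0(\bar Y|X^{(1)},\dots,X^{(R)})\to0$ as $R\to\infty$. Thus $H_0(\bar Y)\le H_0(V)$. ∎

## Appendix E. Proof of Theorem III.2

Taking $W=X$ in (1) shows that a boundary target satisfies
$$\mathbb E_Q\psi-H(U)=I(X;Y|V)-I(U;X,V)\le0.\tag{17}$$
A code with accuracy $\varepsilon$ has $\|\mathbb EQ^n-Q\|\le2\varepsilon$, and hence $\rho\le C\varepsilon$. In view of Theorem III.1, it suffices to prove (4).

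Suppose that (4) fails. Then there is a sequence of boundary targets $Q\to Q_0$ and of codes with lengths $n\to\infty$ such that $\rho\le o(\theta)$, where $\theta=\theta_n(Q)$. Along a subsequence, one of the following holds throughout.

- *Case A:* $\theta=n^{-2/5}$.
- *Case B:* $\theta=(\ln n/n)^{2/5}$ and $I_Q(Y;V)=0$.

We verify the hypotheses of Lemma 2 with $q=Q_{Y|V}$. All constants are uniform along the sequence.

**Step 1: the reserve is small.** Let $\beta_i=I(U_{>i};Y^i)$, so that $\beta_0=\beta_n=0$. The chain rule gives
$$H(U_{>i-1}|Y^{i-1})-H(U_{>i}|Y^i)=H(U_i|U_{>i},Y^{i-1})+I(U_{>i};Y_i|Y^{i-1}).\tag{18}$$
Let $\sigma_i$ be $\mathbb E\psi(S_i,V_i)$ minus the quantity (18). Then
$$\sigma_i=\mathbb E\psi(S_i,V_i)-H(U)-(\beta_i-\beta_{i-1}),\qquad\sum_{i=1}^n\sigma_i=n\rho.\tag{19}$$
Let $r_i$ be the law of $S_i$ given $Y^{i-1}$. Conditioning on $Y^{i-1}$ fixes $V_i$, so Lemma 1 with $W=U_{>i}$ gives
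$$\mathbb E\,D(r_iT\|Q_{Y|V_i})\le\sigma_i,\qquad\mathbb E\|r_i-Q_{S|V_i}\|^2\le C\sigma_i.\tag{20}$$
In particular, $\sigma_i\ge0$ and $\rho\ge0$.

Both $U_i$ and the source marginal of $Q$ have law $P$. Hence (20) implies
$$\Big\|\sum_v\big(\mathbb P(V_i=v)-Q(v)\big)Q_{U|v}\Big\|\le C\sqrt{\sigma_i}.$$
By (Q2), which holds uniformly near $Q_0$, we get $\|\mathbb P_{V_i}-Q_V\|\le C\sqrt{\sigma_i}$. Using (20) again,
$$\|\mathbb P_{S_iV_i}-Q_{SV}\|\le C\sqrt{\sigma_i}.\tag{21}$$
Equations (17), (19) and (21) show that, for every $k$,
$$\beta_k\le\sum_{i\le k}\big(\mathbb E\psi(S_i,V_i)-\mathbb E_Q\psi\big)\le C\sum_{i=1}^n\sqrt{\sigma_i}\le Cn\sqrt\rho.\tag{22}$$

**Step 2: choice of the window.** Put $c_1=1/(5C_T)$ and $L=\lfloor c_1n\sqrt\theta\rfloor$. The factor $e^{C_T\theta^2L}$ in (10) is then bounded in Case A, and at most $n^{1/5}$ in Case B. In both cases, $\theta L\ge c\sqrt L\to\infty$.

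Among $\lfloor n/L\rfloor$ disjoint windows, some $J=\{k+1,\dots,m\}$, with $m=k+L$, satisfies
$$\sum_{i\in J}\sigma_i\le2\rho L=o(\theta L).\tag{23}$$
Condition (C2) follows from (20) and (23). Condition (C1) follows from (21)–(23), since $I(U_J;Y^k)\le\beta_k=o(L)$. It remains to prove (C3).

**Step 3: change of measure.** Define a function of $(U^n,Y^n)$ by
$$\Sigma=\sum_{i\in J}\psi(S_i,V_i)-\ln\mathbb P(U_{>m}|Y^m)+\ln\mathbb P(U_{>k}|Y^k).$$
Its mean is $\sum_{i\in J}\sigma_i$. Let $\nu$ be any law of $(U^n,Y^n,\Xi)$, with $X_i$ and $V_i$ still given by the code. Put $d=D(\nu\|\mathbb P)$, and let $r_i^\nu$ be the law of $S_i$ given $(Y^{i-1},\Xi)$ under $\nu$. We claim that
$$c\sum_{i\in J}\mathbb E_\nu\|r_i^\nu-Q_{S|V_i}\|^2\le\mathbb E_\nu\Sigma+C\sqrt{Ld}+d.\tag{24}$$

Every conditional divergence between $\nu$ and $\mathbb P$ lies in $[0,d]$, and $\Xi$ is independent of $(U^n,Y^n)$ under $\mathbb P$. Hence
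$$\mathbb E_\nu\Sigma+d\ge\sum_{i\in J}\mathbb E_\nu\psi(S_i,V_i)+H_\nu(U_{>m}|Y^m,\Xi)-H_\nu(U_{>k}|Y^k,\Xi).$$
Identity (18) holds under any law, so the right side equals
$$\sum_{i\in J}\Big[\mathbb E_\nu\psi(S_i,V_i)-H_\nu(U_i|U_{>i},Y^{i-1},\Xi)-I_\nu(U_{>i};Y_i|Y^{i-1},\Xi)\Big].$$
In the $i$-th bracket, replace $Y_i$ by a fresh output drawn from $T_{X_i}$. By Lemma 1, the new bracket is at least $c\,\mathbb E_\nu\|r_i^\nu-Q_{S|V_i}\|^2$.

We now bound the effect of this replacement. If the entries of a distribution $p'$ are at least $\min_{x,y}T(y|x)$, then every distribution $p$ satisfies $|H(p)-H(p')|\le C\|p-p'\|$. Indeed, $H(p')-H(p)=D(p\|p')+\sum(p-p')\ln p'$, and $0\le D(p\|p')\le\chi^2(p\|p')\le C\|p-p'\|$. The replacement therefore changes the bracket by at most $C\delta_i$, where
$$\delta_i=\mathbb E_\nu\big\|\nu_{Y_i|U^n,Y^{i-1},\Xi}-T_{X_i}\big\|.$$
Pinsker's inequality and the chain rule for divergence give $\sum_{i\in J}\delta_i\le\sqrt{Ld}$. This proves (24).

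**Step 4: few actions change.** For $v\ne v'$,
$$\sum_sQ(s|v)\big[\psi(s,v')-\psi(s,v)\big]=D(Q_{Y|v}\|Q_{Y|v'})+\sum_xQ(x|v)\,D(Q_{U|x,v}\|Q_{U|x,v'}).$$
By (Q2), this is at least a constant $2c_2>0$ near $Q_0$. Put
$$\Gamma=\sum_{i\in J}\big[\psi(S_i,\tilde V_i)-\psi(S_i,V_i)\big].$$
Both $V_i$ and $\tilde V_i$ are functions of $(Y^{i-1},\Xi)$. Thus, for every $\nu$,
$$\begin{aligned}\mathbb E_\nu\Gamma&\ge\sum_{i\in J}\mathbb E_\nu\Big[\mathbf 1\{\tilde V_i\ne V_i\}\big(2c_2-C\|r_i^\nu-Q_{S|V_i}\|\big)\Big]\\&\ge c_2\,\mathbb E_\nu N_{\ne}-C\sum_{i\in J}\mathbb E_\nu\|r_i^\nu-Q_{S|V_i}\|^2.\end{aligned}$$
By (24), there is a constant $C_3$ such that each of the two variables
$$A=-\Sigma,\qquad A=c_2N_{\ne}-\Gamma-C_3\Sigma$$
satisfies $\mathbb E_\nu A\le C(\sqrt{Ld}+d)$ for all $\nu$. If $\alpha=\mathbb P(A>0)$ is positive, take $\nu=\mathbb P(\cdot|A>0)$, for which $d=\ln(1/\alpha)$. This gives $\mathbb EA^+=\alpha\,\mathbb E_\nu A\le C\sqrt L$. With (23), we conclude that
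$$\mathbb E|\Sigma|\le C\theta L,\qquad c_2N_{\ne}\le\Gamma+O_P(\theta L).\tag{25}$$

Let $\tilde\Sigma$ be the function $\Sigma$ evaluated at $(U^n,\tilde Y^n)$. Since $\tilde Y^k=Y^k$,
$$\Gamma=\tilde\Sigma-\Sigma+\ln\frac{\mathbb P_{U_{>m}|Y^m}(U_{>m}|\tilde Y^m)}{\mathbb P_{U_{>m}|Y^m}(U_{>m}|Y^m)}.$$
The ratio has mean $1$ given $(Y^m,\Xi)$, so its logarithm is bounded above in probability. By (25), (10) and Markov's inequality, for every $z>0$,
$$c_2N_{\ne}\le\tilde\Sigma+O_P(\theta L),\qquad\mathbb P(\tilde\Sigma>z)^2\le e^{C_T\theta^2L}\,\frac{C\theta L}z.$$

In Case A, it follows that $N_{\ne}=O_P(\theta L)$. Also $\zeta\to0$, because $Q\to Q_0$ and $Q_0$ is a product target. In Case B, we have $n^{1/5}\theta\to0$, so $N_{\ne}=o_P(L)$. Also $\zeta=0$, because $I_Q(Y;V)=0$.

Thus (C3) holds in both cases. Lemma 2 gives $H_0(\bar Y)\le H_0(V)$, which contradicts (Q3). ∎

## Appendix F. Proof of Proposition III.5

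*Part 1.* Fix a source symbol $u$. By the Berry–Esseen theorem, for small $c$ and large $n$, its frequency differs from $P(u)$ by more than $c\sqrt{\ln n/n}$ with probability at least $n^{-1/4}$. This difference is a lower bound on $\|Q^n-Q\|$ for every code.

*Part 2.* The target is achievable by (2). Put $\theta=(\ln n/n)^{1/3}$, and suppose that $\varepsilon_n(Q)=o(\theta/\ln n)$ along a subsequence. Then there are codes with
$$p_e:=\frac1n\sum_i\mathbb P(U_i\ne V_i)=o(\theta/\ln n).$$
By Fano's inequality, $\kappa:=\frac1n\sum_iH(U_i|V_i)=o(\theta)$. Since $D(T_x\|Q_Y)=\mathrm{Cap}=H(U)$ for all $x$,
$$D(\mathbb P_{Y^n}\|Q_Y^{\otimes n})=n\,\mathrm{Cap}-I(X^n;Y^n)\le H(U^n|V^n)\le n\kappa.$$
For every $k$, we also have
$$I(U_{>k};Y^k)\le I(U^n;Y^k)-I(U^k;Y^k)\le k\,\mathrm{Cap}-kH(U)+n\kappa=n\kappa.$$

Take $L=\lfloor c_1n\theta\rfloor$ with $c_1=1/(5C_T)$, and take $q(y|v)=Q(y)$. Then $n\kappa=o(L)$, $\zeta=0$ and $e^{C_T\theta^2L}\le n^{1/5}$. By averaging, some window $J$ has two properties: the sum in (C2) is at most $8\kappa L$, and the expected number of symbol errors in $J$ is at most $8p_eL$.

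This gives (C2). It also gives (C1), where the convergence of the input marginals follows from (C2) and (T). Since $n^{1/5}p_e\to0$, Markov's inequality and (10) show that both $V_J$ and $\tilde V_J$ differ from $U_J$ in $o_P(L)$ positions. So (C3) holds.

Lemma 2 now yields $H(\bar Y)\le H(V)=\mathrm{Cap}=I(X;\bar Y)$. This is impossible, since (T) implies $H(\bar Y|X)>0$. ∎
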